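# The Price of a Local Diameter in Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of UCRL3 (Bourel, Maillard and Talebi, 2020) involves the sum of the squared *local diameters* $D_s$ of the states. We ask what a given list of local diameters really costs. We determine the minimax regret for every list, jointly with caps on the global diameter and the local effective support, up to a factor $\sqrt{\log T}$ and after a polynomial horizon. Without these caps the answer is as follows. Delete the largest entry, and let $k$ be the Hirsch index of the remaining list. The minimax regret is then of order
$$\Big(\sum_{k\text{ largest}}\sqrt{D_s}+\Big(\sum_{\text{others}}D_s^2\Big)^{1/2}\Big)\sqrt{AT}.$$
One algorithm attains this rate without prior knowledge, improving on existing bounds by up to a factor $\sqrt S$. The main tool is a local-time inequality for the bias function, valid for every learner. It also shows that the entrywise confidence sets of UCRL3 yield a leading term $\widetilde{\mathcal O}\big(\sqrt{SAT\sum_s (D_s\vee1)}\big)$, whatever the supports.

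## 1. Introduction

We study regret minimization in an unknown Markov Decision Process (MDP) $M$ with states $\mathcal S=\{1,\dots,S\}$, $S\ge2$, and $A$ actions, explored along one trajectory without resets. Action $a$ in state $s$ yields a reward in $[0,1]$ with mean $\mu(s,a)$ and a next state drawn from $p_{s,a}$. Let $\mathcal K_{s,a}$ be the support of $p_{s,a}$, let $K_{s,a}$ be its size, and put $\mathcal K_s=\bigcup_a\mathcal K_{s,a}$. Write $\tau(x,y)$ for the least expected time in which a policy reaches $y$ from $x$. We assume that $M$ is communicating, so that its diameter $\max_{x,y}\tau(x,y)$ is finite. Throughout, $D$ denotes the diameter or an upper bound on it. The regret after $T$ steps is $\mathfrak R(T)=Tg^\star-\sum_{t\le T}r_t$, where $g^\star$ is the optimal gain.

The worst case over MDPs of diameter $D$ is $\widetilde\Theta(\sqrt{DSAT})$. To describe easier MDPs, Bourel et al. (2020) introduced the local diameter and the local effective support,
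$$D_s=\max_{x,y\in\mathcal K_s}\tau(x,y),\qquad L_{s,a}=\Big(\sum_x\sqrt{p_{s,a}(x)(1-p_{s,a}(x))}\Big)^2,$$
and bounded the regret of UCRL3 in these terms (Table 1).

Under the square root, their bound is quadratic in the local diameters, whereas the minimax bound is linear in the global one. It also adds up the contributions of the states. Is either feature intrinsic? We show that both are correct for the states of small local diameter and that both fail for the others. The threshold depends on the whole list.

| Algorithm | Leading term, up to logarithms |
|---|---|
| UCRL2 (Jaksch et al., 2010) | $DS\sqrt{AT}$ |
| UCRL2B (Fruit et al., 2020) | $\sqrt{T\sum_{s,a}DK_{s,a}}$ |
| UCRL3 (Bourel et al., 2020) | $D\sqrt T+\sqrt{T\sum_{s,a}1\vee D_s^2L_{s,a}}$ |
| PMEVI-DT (Boone and Zhang, 2024) | $\sqrt{HSAT}$ |
| FOCUS (Zamir et al., 2026) | $\sqrt{SA\,\mathrm{Var}_T}$ |
| UCRL(box), **this paper** | $\sqrt{T\sum_{s,a}1\vee\min\{D_s^2L_{s,a},\,D_sS,\,DK_{s,a}\}}$ |
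| UCRL(ball), **this paper** | $\Phi\sqrt{AT}$ |
| Lower bound, **this paper** | $\Phi\sqrt{AT}$ |

*Table 1. Here $H$ is the bias span, $\mathrm{Var}_T$ is the cumulative variance of the optimal value along the trajectory, and $\Phi$ is defined below.*

**Contributions.** The answer is the value of a concave program.

**Definition 1 (Price of a profile).** Let $D\ge d_1\ge\dots\ge d_S\ge2$ and $\min\{1,40/d_S\}\le L\le\infty$, and put $\lambda=\min\{L,1\}$. Let $\mathcal M(d,D,L)$ be the class of MDPs with diameter at most $D$ such that $D_s\le d_s$ and $L_{s,a}\le L$ for all $s,a$. Its *price* is
$$\Phi=\max\Big\{\sum_{s\ge2}\sqrt{x_s}\ :\ 0\le x_s\le d_s,\quad \sum_{s\ge2}\frac{x_s}{\lambda d_s^2}\le1,\quad \sum_{s\ge2}x_s\le D\Big\}.\tag{1}$$

We prove that the minimax regret of this class is of order $\Phi\sqrt{AT}$ (Theorems 1 and 2). The lower bound loses only a universal constant. In particular, the largest local diameter plays no role in the rate, and the local effective support matters only when it is below one. We also give a new bound for entrywise Bernstein sets (Theorem 3), whose leading term improves on those of both UCRL3 and UCRL2B.

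In (1), $x_s$ stands for the bias variance that state $s$ generates per unit of time. The second constraint is a time budget, and the third is the familiar bound on the total variance. The constraint $x_s\le d_s$ is the new one: whatever the learner does, a state cannot generate variance at a rate above the order of its own local diameter.

**Related work.** Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. Zhang and Ji (2019) matched it, and Boone and Zhang (2024) did so with a tractable algorithm. Variance-dependent bounds go back to Maillard et al. (2014) and Talebi and Maillard (2018).

The strongest such bound that we know is that of Zamir et al. (2026), which uses a known bound on $H$ and covers weakly communicating MDPs. For constant profiles it already gives the upper rate that we prove optimal. For uneven profiles it can lose a factor $\sqrt S$ (Section 4). We know of no published lower bound in terms of local diameters.

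Our regret decomposition, which separates the optimal value from the estimation error, follows Azar et al. (2017), Zanette and Brunskill (2019) and Zamir et al. (2026). The set we call the ball is that of KL-UCRL (Filippi et al., 2010) with a dimension-free radius, as in the indices of Burnetas and Katehakis (1997) and Cappé et al. (2013). The width $W$ of entrywise sets, defined below, appears in Neu and Pike-Burke (2020). Our local-time inequality uses the argument behind Tanaka's formula (Revuz and Yor, 1999, Ch. VI). The testing step of the lower bound is that of Auer et al. (2002).

**Notations.** We write $\lesssim$ and $\asymp$ for relations up to universal constants, $qf=\sum_xq(x)f(x)$, and $\mathbb S(f)=\max f-\min f$. Fix a solution $h$ of the optimality equation $g^\star+h(s)=\max_a\{\mu(s,a)+p_{s,a}h\}$ (Puterman, 1994), with $\min h=0$ and $\max h=H$. It satisfies $h(y)-h(x)\le\tau(x,y)$ (Bartlett and Tewari, 2009; see also Appendix B). Hence $H\le D$, and $h(\mathcal K_s)$ lies in an interval of length $D_s$.

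Let $V_{s,a}(f)$ be the variance of $f$ under $p_{s,a}$, and let
$$W_{s,a}(f)=\sum_x\sqrt{p_{s,a}(x)}\,|f(x)-p_{s,a}f|.$$
We omit the argument when $f=h$. Then
$$\sqrt{V_{s,a}(f)}\le W_{s,a}(f)\le\sqrt{K_{s,a}V_{s,a}(f)},\qquad V_{s,a}\le D_s^2,\qquad W_{s,a}\le D_s\sqrt{L_{s,a}}.\tag{2}$$
The last bound holds because $|h(x)-p_{s,a}h|\le(1-p_{s,a}(x))D_s$ on $\mathcal K_{s,a}$. Finally, $N(s,a)$ counts the visits to $(s,a)$ in the first $T$ steps, and $N_t(s,a)$ is the larger of $1$ and the number of visits before time $t$.

## 2. Background: The UCRL Template

Fix $\delta\in(0,1)$. Let $\ell_t=4\log(2SAt/\delta)$ and $\eta_t(s,a)=\ell_t/N_t(s,a)$. Given sets $\mathcal C_t(s,a)$ of transition laws and empirical mean rewards $\widehat\mu_t$, define $\mu_t^+=\min\{1,\widehat\mu_t+\sqrt{\eta_t}\}$ and
$$\mathcal T_tu(s)=\max_a\Big\{\mu_t^+(s,a)+\max_{q\in\mathcal C_t(s,a)}qu\Big\}.$$
For an unvisited pair, $\mu_t^+=1$ and $\mathcal C_t$ is the whole simplex.

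**Algorithm UCRL($\mathcal C$).** At the first time $t_k$ of episode $k$:

1. Find $u_k$ such that $\mathcal T_{t_k}u_k\le u_k+1$ and $\mathbb S(\mathcal T_{t_k}u_k-u_k)\le1/\sqrt{t_k}$.
2. Play the maximizing actions in $\mathcal T_{t_k}u_k$ until some pair $(s,a)$ has been played $N_{t_k}(s,a)$ times in the episode.

The output of Extended Value Iteration (EVI) meets the conditions of step 1. Appendix B gives a variant that always terminates.

## 3. The Minimax Regret of a Profile

### 3.1 Plausible Sets

Let $\widehat p$ be the empirical transition law of a pair and let $\eta=\eta_t(s,a)$. We use two sets of distributions:
$$\begin{aligned}\text{box}&=\big\{q:\ |\widehat p(x)-q(x)|\le\sqrt{2q(x)(1-q(x))\eta}+\eta/3\ \text{ for all }x\big\},\\ \text{ball}&=\big\{q:\ \mathrm{KL}(\widehat p,q)\le\eta\big\}.\end{aligned}$$
The box is the Bernstein constraint of UCRL3 with a coarser logarithm. Our analysis of it applies to any closed subset that contains the true law. We do not analyze the support-pruning step of UCRL3. The ball need not contain the true law, but it is optimistic for the $S+1$ functions that matter.

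Put $\kappa_{s,a}=S$ for the box and $\kappa_{s,a}=K_{s,a}$ for the ball.

**Lemma 1 (Plausible sets).** With probability at least $1-\delta/2$, the following hold for all $t,s,a$, with $\eta=\eta_t(s,a)$, $p=p_{s,a}$ and $\mathcal C=\mathcal C_t(s,a)$.

- (i) $0\le\mu_t^+(s,a)-\mu(s,a)\le2\sqrt\eta$.
- (ii) $\max_{q\in\mathcal C}qf\ge pf$ for $f=h$ and for each $f=-\tau(\cdot,y)$.
- (iii) $|(q-p)f|\le8\sqrt\eta\,W_{s,a}(f)+17\kappa_{s,a}\eta\,\mathbb S(f)$ for all $q\in\mathcal C$ and all $f$.
- (iv) For the ball, $|(q-p)h|\le4\sqrt{\eta V_{s,a}}+6DK_{s,a}\eta$ for all $q\in\mathcal C$.

### 3.2 A Local-Time Inequality

Let $X=h(x)$ with $x\sim p_{s,a}$. For a level $c\in\mathbb R$, define
$$J_c(s,a)=\mathbb E(c-X)_+-(c-\mathbb EX)_+=\begin{cases}\mathbb E(X-c)_+&\text{if }c\ge\mathbb EX,\\ \mathbb E(c-X)_+&\text{if }c\le\mathbb EX.\end{cases}$$
This is the expected amount by which transition noise carries the bias past $c$. It vanishes outside the interval spanned by $h(\mathcal K_{s,a})$. Integrating the two cases gives
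$$\int_{\mathbb R}J_c(s,a)\,\mathrm dc=\tfrac12V_{s,a}.\tag{3}$$

**Lemma 2 (Local time).** Let $\ell\ge1$ and $T\ge12D\ell$. For any learner, with probability at least $1-2T^2e^{-\ell}$,
$$\sum_{s,a}N(s,a)J_c(s,a)\le5T\qquad\text{for all }c\in\mathbb R.\tag{4}$$

Integrating (4) over all levels recovers the usual bound $\mathcal O(HT)$ on the total variance. A single state, however, only reaches the levels in a window of length $D_s$, so it contributes $\mathcal O(D_sT)$. The next lemma draws two consequences.

**Lemma 3.** Suppose that (4) holds.

- (i) If $M\in\mathcal M(d,D,L)$, then $\sum_{s,a}\sqrt{N(s,a)V_{s,a}}\le10\,\Phi\sqrt{AT}$.
- (ii) For every set $\mathcal B$ of pairs, $\sum_{\mathcal B}\sqrt{N(s,a)}\,W_{s,a}\lesssim\sqrt{TS\log(eSA)\sum_{\mathcal B}D_s}$.

### 3.3 Regret Bounds

Neither algorithm uses $d$, $D$, $L$, $T$ or the ordering of the states. The next theorem therefore applies to any communicating MDP, with $d$ its own sorted list $(D_s\vee2)_s$.

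**Theorem 1 (Upper bound).** If $M\in\mathcal M(d,D,L)$, then with probability at least $1-\delta$, for all $T$, UCRL(ball) satisfies
$$\mathfrak R(T)\lesssim\Phi\sqrt{AT\ell_T}+D\ell_T^2\sum_{s,a}K_{s,a}.$$

**Theorem 2 (Lower bound).** There is a universal polynomial $T_0$ with the following property. Let $A\ge6$, $D\ge10\log_2S$ and $T\ge T_0(S,A,D)$. For every learner and initial state, some $M\in\mathcal M(d,D,L)$ has
$$\mathbb E\,\mathfrak R(T)\gtrsim\Phi\sqrt{AT}.$$
This holds even if the rewards and supports are known and all $K_{s,a}\le5$.

Taking $\delta=1/T$, and enlarging $T_0$ to absorb the additive term, we obtain under the assumptions of Theorem 2
$$\Phi\sqrt{AT}\ \lesssim\ \inf_{\text{learner}}\ \sup_{M\in\mathcal M(d,D,L)}\mathbb E\,\mathfrak R(T)\ \lesssim\ \Phi\sqrt{AT\log T}.$$

**Theorem 3 (Entrywise sets).** In every communicating MDP, with probability at least $1-\delta$, for all $T$, UCRL(box) satisfies
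$$\mathfrak R(T)\lesssim\sqrt{T\ell_T\sum_{s,a}1\vee\min\big\{D_s^2L_{s,a},\ D_sS\log(eSA),\ DK_{s,a}\big\}}+DS^2A\ell_T^2.$$
If $M\in\mathcal M(d,D,L)$ and all $K_{s,a}\le K$, the first term can be replaced by $\Phi\sqrt{KAT\ell_T}$.

The first entry of the minimum gives the bound of UCRL3 without its $D\sqrt T$ and $T^{1/3}$ terms. The third gives the bound of UCRL2B without its extra $\sqrt{\log T}$. The second is linear in the local diameter and holds for arbitrary supports.

## 4. Examples

In this section $L\ge1$ and $D\ge\sum_sd_s$, so that $\Phi$ depends on the profile alone.

**Lemma 4 (Closed form).** Let $k$ be the largest integer with $d_{k+1}\ge k$, that is, the Hirsch index of $(d_2,\dots,d_S)$. Then
$$\Phi\le\sum_{s=2}^{k+1}\sqrt{d_s}+\Big(\sum_{s>k+1}d_s^2\Big)^{1/2}\le4\Phi.$$

This is a formula of the type found by Holmstedt (1970) in interpolation theory. Table 2 evaluates it.

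| Profile | Best earlier coefficient of $\sqrt{AT}$ | $\Phi$ |
|---|---|---|
| $d_s\equiv d$ | $\sqrt{Sd\min\{d,S\}}$ | $\sqrt{Sd\min\{d,S\}}$ |
| $d_1=d_2=S$, all others $2$ | $S$ | $\sqrt S$ |
| $d_s=2S/s$ | $S$ | $S^{3/4}$ |
| $d_s=2(S/s)^2$ | $S^{3/2}$ | $S\log S$ |

*Table 2. Orders of magnitude. The middle column is the best worst-case value, up to logarithms, of the earlier bounds in Table 1.*

The first row shows that the natural hybrid $\sqrt{T\sum_{s,a}D_sK_{s,a}}$ of the UCRL2B and UCRL3 bounds is unattainable. For $d\ge S$ and bounded supports, it is too small by a factor $\sqrt S$.

For $d\ge S$ the rate is $S\sqrt{dAT}$. By Theorem 3, entrywise sets attain it up to logarithms even when every transition law has full support. With bounded supports, they attain the minimax rate for every profile.

## 5. Conclusion

A state whose local diameter is above the Hirsch index of the profile costs $\sqrt{D_s}$, and these costs add. A state below it costs $D_s$, and these costs add in squares. Three questions remain. The bounds differ by $\sqrt{\log T}$, they match only after a polynomial horizon, and our additive term still contains the global diameter.

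## A. Concentration Inequalities

We use two known results.

**Freedman's inequality.** Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_t|\le b$, let $v$ be the sum of their conditional variances, and let $\ell\ge1$. With probability at least $1-Te^{-\ell}$,
$$\sum_t\xi_t\le3\sqrt{\ell v}+2b\ell.\tag{5}$$
Indeed, $e^z\le1+z+z^2$ for $z\le1$. So for fixed $0<\theta\le1/b$, the bound $\sum_t\xi_t\le\theta v+\ell/\theta$ fails with probability at most $e^{-\ell}$. A union bound over $\theta=2^{-i}/b$, $0\le i<T$, gives (5).

**Empirical likelihood** (Cappé et al., 2013, Proposition 1). Let $\widehat\nu$ be the empirical law of $n$ i.i.d. variables in $[0,1]$ with mean $m\in(0,1)$. Let $U$ be the largest mean of a law $\nu$ on $\mathrm{supp}(\widehat\nu)\cup\{1\}$ with $\mathrm{KL}(\widehat\nu,\nu)\le\eta$. Then
$$\mathbb P(U\le m)\le e(n+2)e^{-n\eta}.\tag{6}$$

**Proof of Lemma 1.** The claims are trivial for unvisited pairs. Fix a pair and its first $n$ samples, and put $\eta=\ell_n/n$. By the Hoeffding and Bernstein inequalities, outside an event of probability $(2S+4)e^{-\ell_n}$,
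$$|\widehat\mu-\mu|\le\sqrt\eta,\qquad p\in\text{box},\qquad|(\widehat p-p)h|\le\sqrt{2V_{s,a}\eta}+D\eta.$$
This gives (i), and (ii) for the box.

For (ii) with the ball, take $q=\widehat p$ if $f$ is constant on $\mathcal K_{s,a}$. Otherwise rescale $f$ to have minimum $0$ and maximum $1$, and apply (6). Lift $\nu$ to the states by splitting the mass of each observed value in proportion to $\widehat p$, and put any remaining mass on a maximizer of $f$. This preserves both the mean and the divergence.

The total failure probability is at most $SA\sum_n17Sn\,e^{-\ell_n}\le\delta/2$. All these events persist when $\ell_n$ is increased to $\ell_t$.

For (iii), let $q$ be in the box and put $y=|\sqrt{\widehat p(x)}-\sqrt{q(x)}|$. If $y>0$, divide the box constraint by $\sqrt{\widehat p(x)}+\sqrt{q(x)}$. This gives $y\le\sqrt{2\eta}+\eta/(3y)$, so $y\le2\sqrt\eta$. For $q$ in the ball, $\|\sqrt q-\sqrt{\widehat p}\|_2^2\le\mathrm{KL}(\widehat p,q)\le\eta$. In particular, $q$ then has mass at most $\eta$ outside $\mathcal K_{s,a}$.

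Since $p$ is in the box, in both cases $|\sqrt{q(x)}-\sqrt{p(x)}|\le4\sqrt\eta$, and hence
$$|q(x)-p(x)|\le8\sqrt{p(x)\eta}+16\eta.$$
Summing against $|f(x)-pf|$ proves (iii).

For (iv), let $\bar h=h-ph$. By Cauchy–Schwarz,
$$\begin{aligned}|(q-\widehat p)h|&\le\sqrt\eta\,\big\|(\sqrt q+\sqrt{\widehat p})\bar h\big\|_2\\&\le\sqrt\eta\Big(2\sqrt{V_{s,a}}+D\|\sqrt q-\sqrt{\widehat p}\|_2+2D\|\sqrt{\widehat p}-\sqrt p\|_2\Big).\end{aligned}$$
The last two norms are at most $\sqrt\eta$ and $2\sqrt{K_{s,a}\eta}$. Adding the bound on $|(\widehat p-p)h|$ proves (iv). ∎

**Proof of Lemma 2.** We may assume $H>0$. Write $p_t=p_{s_t,a_t}$ and $\mathbb V=\sum_tV_{s_t,a_t}$. Let $\varphi$ be nonincreasing and 1-Lipschitz on $[0,H]$. Decompose
$$\begin{aligned}p_t\varphi(h)-\varphi(p_th)={}&\big[p_t\varphi(h)-\varphi(h(s_{t+1}))\big]+\big[\varphi(h(s_{t+1}))-\varphi(h(s_t))\big]\\&+\big[\varphi(h(s_t))-\varphi(p_th)\big].\end{aligned}$$
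The first bracket is a martingale difference bounded by $H$, with conditional variance at most $V_{s_t,a_t}$. The second telescopes to at most $H$. The third is at most $1$ for every action, because the optimality equation gives $p_th\le h(s_t)+1$. By (5) and $3\sqrt{\ell\mathbb V}\le\mathbb V/(4H)+9H\ell$,
$$\sum_t\big[p_t\varphi(h)-\varphi(p_th)\big]\le T+12H\ell+\frac{\mathbb V}{4H}\le2T+\frac{\mathbb V}{4H}.$$

For $\varphi(y)=(H-y)^2/(2H)$, the left side equals $\mathbb V/(2H)$. Hence $\mathbb V/(4H)\le2T$. Taking $\varphi(y)=(c-y)_+$ then bounds the sum in (4) by $4T$. Do this for each integer $c\in(0,H)$, using at most $2T$ test functions in all. At all other integers, $J_c=0$. Since $J_c(s,a)$ is 1-Lipschitz in $c$, (4) follows for all real $c$. ∎

## B. Extended Value Iteration

**Lemma 5.** On the event of Lemma 1, any $u$ with $\mathcal T_tu\le u+1$ satisfies $\mathbb S(u)\le D$ and $\max_s(\mathcal T_tu-u)(s)\ge g^\star$.

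**Proof.** Fix $y$ and $\alpha>1$, and write $\tau_y=\tau(\cdot,y)$. For $s\ne y$, some action has $p_{s,a}\tau_y=\tau_y(s)-1$. By Lemma 1(ii), some $q\in\mathcal C_t(s,a)$ has $q\tau_y\le\tau_y(s)-1$. Since $qu\le u(s)+1$, we get
$$q(u+\alpha\tau_y)<(u+\alpha\tau_y)(s).$$
So $u+\alpha\tau_y$ is minimized at $y$. Letting $\alpha\downarrow1$ gives $u(y)-u(x)\le\tau(x,y)$ for all $x$. With $q=p_{s,a}$, the same argument applies to $h$.

Next, let $s$ minimize $u-h$, let $a$ attain the maximum in the optimality equation at $s$, and choose $q\in\mathcal C_t(s,a)$ with $qh\ge p_{s,a}h$. Then
$$(\mathcal T_tu-u)(s)\ge\mu(s,a)+qh-h(s)\ge g^\star.\qquad∎$$

The iterates of EVI started from $0$ satisfy $\mathcal T_tu\le u+1$, since $\mathcal T_t$ is monotone and commutes with adding constants. To guarantee termination, one can instead solve the contracting equation $v=\mathcal T_t(\gamma v)$ for $\gamma=\frac12,\frac34,\dots$ and test $u=\gamma v$. Then $\mathcal T_tu-u=(1-\gamma)v$ lies in $[0,1]$ and has span $(1-\gamma)\mathbb S(u)/\gamma$. The box and the ball each contain a law of full support, so $\mathbb S(u)$ is bounded uniformly in $\gamma$ and the test eventually passes. On the event of Lemma 1, it passes once $1-\gamma\le1/(2D\sqrt t)$.

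## C. Regret Analysis: Proof of Theorems 1 and 3

Fix $T$ and put $\ell=\ell_T$. If $T<12D\ell$, the additive terms already cover the regret. Otherwise we work on the events of Lemmas 1 and 2 and of four applications of (5). Over all $T$, these fail with probability at most $\delta/2+\sum_T6T^2e^{-\ell_T}\le\delta$.

Let $w_{s,a}=\sqrt{V_{s,a}}$ for the ball and $w_{s,a}=W_{s,a}$ for the box. We first show that
$$\mathfrak R(T)\lesssim B_0+Z,\quad\text{where}\quad B_0=\sqrt\ell\sum_{s,a}(1+w_{s,a})\sqrt{N(s,a)},\quad Z=D\ell^2\sum_{s,a}\kappa_{s,a}.\tag{7}$$

**One step.** Consider a time $t$ in episode $k$. A subscript $t$ on $p,\mu,w,\kappa$ now refers to the pair $(s_t,a_t)$. Put $\epsilon_t=\ell/N_{t_k}(s_t,a_t)$. Let $f_t$ be $u_k-h$, shifted to have minimum zero. By Lemma 5, $0\le f_t\le2D$. When applying (5) we clip $f_t$ to this range, which changes nothing on our event.

Let $q_t$ be the maximizing law, and let $\Delta_t=g^\star+h(s_t)-\mu_t-p_th\ge0$. Lemma 5 and step 1 of the algorithm give
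$$g^\star\le\mu^+_{t_k}(s_t,a_t)+q_tu_k-u_k(s_t)+1/\sqrt{t_k}.$$
By Lemma 1(i) and $1/\sqrt{t_k}\le\sqrt{\epsilon_t}$, this yields
$$0\le\Delta_t\le b_t+p_tf_t-f_t(s_t),\qquad b_t=3\sqrt{\epsilon_t}+|(q_t-p_t)h|+|(q_t-p_t)f_t|.\tag{8}$$

**Sum of the errors.** Let $B=\sum_tb_t$ and $Y=\sum_tV_{s_t,a_t}(f_t)$. By Lemma 1 and (2),
$$b_t\lesssim(1+w_t)\sqrt{\epsilon_t}+\sqrt{\kappa_t\epsilon_tV_{s_t,a_t}(f_t)}+D\kappa_t\epsilon_t.$$
At the $j$-th visit to a pair, $\epsilon_t\le2\ell/j$. Hence $\sum_t(1+w_t)\sqrt{\epsilon_t}\lesssim B_0$ and $\sum_t\kappa_t\epsilon_t\lesssim Z/D$. By Cauchy–Schwarz,
$$B\lesssim B_0+\sqrt{YZ/D}+Z.\tag{9}$$

**Variance of the estimation error.** There are $\mathcal O(SA\ell)$ episodes, and $f_t$ is the same function throughout each. Telescoping within episodes and applying (5) gives
$$\begin{aligned}\sum_t\big[p_tf_t-f_t(s_t)\big]&\lesssim Z+\sqrt{\ell Y},\\ \sum_t\big[p_tf_t^2-f_t(s_t)^2\big]&\lesssim DZ+D\sqrt{\ell Y},\end{aligned}\tag{10}$$
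where the second line uses $V(f_t^2)\le16D^2V(f_t)$. By (8), $f_t(s_t)^2-(p_tf_t)^2\le4Db_t$. Adding these inequalities to the second line of (10) gives $Y\lesssim DB+DZ+D\sqrt{\ell Y}$, and so $Y\lesssim D(B+Z)$. Substituting into (9), we obtain
$$B\lesssim B_0+Z,\qquad\sqrt{\ell Y}\le\sqrt{YZ/D}\lesssim B_0+Z.$$

**Putting the terms together.** We have
$$\mathfrak R(T)=\sum_t\Delta_t+\sum_t\big[p_th-h(s_t)\big]+\sum_t(\mu_t-r_t).$$
The first sum is $\lesssim B_0+Z$ by (8) and (10). By (5), the second is $\lesssim\sqrt{\ell\sum_{s,a} N(s,a)V_{s,a}}+D\ell$ and the third is $\lesssim\sqrt{T\ell}+\ell$. Both are $\lesssim B_0+Z$, which proves (7).

Now $\sum_{s,a}\sqrt{N(s,a)}\le\sqrt{SAT}$, and $\Phi\ge\sqrt S$ by (11) below. So (7) and Lemma 3(i) prove Theorem 1. Together with $W_{s,a}\le\sqrt{KV_{s,a}}$, they also prove the last claim of Theorem 3.

For the first claim of Theorem 3, split the pairs into sets $\mathcal B_1,\mathcal B_2,\mathcal B_3$ according to which entry attains the minimum. Lemma 3(ii) handles $\mathcal B_2$. By (3) and (4), $\sum_{s,a} N(s,a)V_{s,a}\le10HT$. Hence (2) and Cauchy–Schwarz give
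$$\sum_{\mathcal B_1}\sqrt{N}\,W\le\sqrt{T\sum_{\mathcal B_1}D_s^2L_{s,a}},\qquad\sum_{\mathcal B_3}\sqrt{N}\,W\le\sqrt{10T\sum_{\mathcal B_3}DK_{s,a}}.\qquad∎$$

### C.1 Proof of Technical Lemmas

**Proof of Lemma 3(i).** Let $x_s=\frac1{10T}\sum_aN(s,a)V_{s,a}$. By (3), integrating (4) over the interval spanned by $h(\mathcal K_s)$ gives $x_s\le D_s$. Integrating over $[0,H]$ gives $\sum_sx_s\le H\le D$. By (2), $V_{s,a}\le\lambda d_s^2$, so $\sum_sx_s/(\lambda d_s^2)\le1$. Thus $(x_s)_{s\ge2}$ is feasible in (1), and
$$\sum_{s,a}\sqrt{N(s,a)V_{s,a}}\le\sqrt{10AT}\sum_s\sqrt{x_s}\le\sqrt{10AT}\,\big(\sqrt H+\Phi\big).$$

It remains to bound $H$ without using $d_1$. Let $\Sigma=\sum_{s\ge2}d_s$. If $y\in\mathcal K_s$ and $a$ attains the maximum in the optimality equation at $s$, then
$$|h(s)-h(y)|\le|h(s)-p_{s,a}h|+|p_{s,a}h-h(y)|\le1+D_s.$$
Every state leads to state $1$ by a simple path of such steps, none of which starts at $1$. Hence $H\le2\sum_{s\ge2}(1+d_s)\le3\Sigma$.

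Definition 1 ensures $\lambda d_s\ge1$, so the point $(d_s^2/\Sigma)_{s\ge2}$ is feasible in (1). Its value shows that
$$\Phi\ge\sqrt\Sigma\ge\sqrt S.\tag{11}$$
Therefore $\sqrt H\le2\Phi$, and the claim follows. ∎

**Proof of Lemma 3(ii).** For a triple $e=(s,a,x)$ with $(s,a)\in\mathcal B$ and $x\in\mathcal K_{s,a}$, put
$$F_e=N(s,a)p_{s,a}(x),\qquad\rho_e=|h(x)-p_{s,a}h|\le D_s.$$
We must bound $\sum_e\sqrt{F_e}\,\rho_e$. For $z\in\{2^j:j\in\mathbb Z\}$ and $i\in\mathbb Z$, let $E_{z,i}$ contain the triples with $2z<\rho_e\le4z$ and $h(x)\in[iz,(i+1)z)$.

Take $e\in E_{z,i}$. Set $c=(i-1)z$ if $h(x)>p_{s,a}h$, and $c=(i+2)z$ otherwise. This level lies between $p_{s,a}h$ and $h(x)$, at distance at least $z$ from $h(x)$. So $e$ contributes at least $zF_e$ to the sum in (4) at level $c$. Only two levels are used, whence
$$\sum_{e\in E_{z,i}}F_e\le10T/z.$$

Let $S_i$ count the states with $h(x)\in[iz,(i+1)z)$. Let $n(z)$ count the pairs of $\mathcal B$ with $D_s>2z$, and let $n_i$ count those among them with $p_{s,a}h\in[(i-4)z,(i+5)z)$. Then $|E_{z,i}|\le S_in_i$, $\sum_iS_i=S$ and $\sum_in_i\le9n(z)$. Applying Cauchy–Schwarz twice,
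$$\sum_i\sum_{e\in E_{z,i}}\sqrt{F_e}\,\rho_e\le4z\sqrt{10T/z}\sum_i\sqrt{S_in_i}\le12\sqrt{10\,TS\,z\,n(z)}.$$

List the local diameters of the pairs in $\mathcal B$ as $D_{(1)}\ge D_{(2)}\ge\cdots$. Since $\sqrt n\le\sum_{j\le n}j^{-1/2}$,
$$\sum_z\sqrt{z\,n(z)}\le\sum_jj^{-1/2}\sum_{z<D_{(j)}/2}\sqrt z\le3\sum_j\sqrt{D_{(j)}/j}\le3\sqrt{\log(eSA)\sum_jD_{(j)}}.\qquad∎$$

**Proof of Lemma 4.** Let $F=\sum_{s=2}^{k+1}\sqrt{d_s}$ and $Q=\sum_{s>k+1}d_s^2$. Using $x_s\le d_s$ for $s\le k+1$ and Cauchy–Schwarz for the other states gives $\Phi\le F+\sqrt Q$.

The point with $x_s=d_s$ for $2\le s\le k+1$ and zero elsewhere is feasible, because these $d_s$ are at least $k$. So $\Phi\ge F\ge k^{3/2}$. If $Q<(k+1)^3$, then $\sqrt Q\le3F\le3\Phi$. Otherwise take $x_s=d_s^4/Q$ for $s>k+1$ and zero elsewhere. This point is feasible because these $d_s$ are below $k+1$, and it gives $\Phi\ge\sqrt Q$. ∎

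## D. Lower Bound: Proof of Theorem 2

We first show that duplicating the action of a Markov chain creates one bandit problem per state, and that their regrets add. We then build a chain that realizes a maximizer of (1) up to constants. In this appendix $h$ is a function that we choose, and the *residual* of a pair is $\mu(s,a)+p_{s,a}h-h(s)$.

**Lemma 6 (Duplicating a chain).** Let $P$ be an irreducible stochastic matrix with stationary law $\pi$ and expected hitting times at most $R$. Let $V_s$ be the variance of $h$ under $P(s,\cdot)$, and let $I$ be a nonempty set of states with $V_s>0$. Consider an MDP with deterministic rewards in which:

- every state $s$ has $m\ge2$ actions, called arms, with law $P(s,\cdot)$ and residual $1/2$;
- all other actions have residual at most $1/4$.

Suppose that $T$ exceeds a universal polynomial in $S$, $m$, $R$, $\mathbb S(h)$ and $\max_{s\in I}1/V_s$. Then for every learner, the transition probabilities of the arms can be multiplied by factors in $[1/2,3/2]$ so that
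$$\mathbb E\,\mathfrak R(T)\ge\frac1{16}\sqrt{mT}\sum_{s\in I}\sqrt{\pi_sV_s}.$$

**Proof of Theorem 2.** The construction is a comb: a binary tree with paths attached to it.

**Weights.** Take a maximizer $x$ of (1), with $x_{S+1}=0$, and let $I$ be the set of even states. For $s\in I$, replace $x_s$ by $\max\{x_s,x_{s+1}\}$, and then set the odd coordinates to zero. Since $d$ is nonincreasing, the new point is feasible, and $\sum_I\sqrt{x_s}\ge\Phi/2$.

For $s\in I$, round $\max\{x_s/d_s,1/S\}$ up to a power of two, denoted $y_s\le1$. Using $d_s\le D$ and $\lambda d_s\ge1$, we get
$$y_sd_s\ge x_s,\qquad\sum_Iy_sd_s\le4D,\qquad\sum_I\frac{y_s}{\lambda d_s}\le4.\tag{12}$$

**The graph.** Arrange the odd states in a balanced binary tree, the *backbone*. Group the even states by their value of $y_s$. Scan each group in increasing order and cut it into blocks, closing a block as soon as its sum of $d_s$ reaches $D/2$. The last block of a group may remain unclosed.

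A block $v_1<\dots<v_n$ becomes the path $v_1-1,v_1,\dots,v_n$, called a *tooth*. It is attached to the backbone at the odd state $v_1-1$, and distinct teeth are attached at distinct states. The resulting graph is a tree of maximum degree at most four. For $s\in I$, let $e_s$ be the edge joining $s$ to its predecessor on its tooth.

Write $y_\omega$ for the common weight on tooth $\omega$. By (12), the closed blocks have total weight at most $8$. There is at most one unclosed block per power of two, so these have total weight at most $2$. Thus $\sum_\omega y_\omega\le10$.

**The chain.** Let $h=0$ on the backbone, and let $h$ increase by $d_s/40$ along $e_s$. Give $e_s$ the conductance $c_{e_s}=y_s/d_s$, and give each backbone edge the conductance $\lambda/S$. Give each state $v$ the mass
$$\sigma_v=\frac{20}\lambda\sum_{e\ni v}c_e+\sum_\omega y_\omega\,\mathbb I\{v\text{ is an endpoint of }\omega\}.$$
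Let $P(v,v')=c_{vv'}/\sigma_v$ for neighbors $v'$, with the remaining probability on $v$ itself. The chain leaves any state with probability at most $\lambda/20$. It is reversible with $\pi\propto\sigma$, and by (12),
$$\sum_v\sigma_v\le40(4+1)+20=220.$$

Along a tooth, the product of conductance and increment of $h$ is the constant $y_\omega/40$. Hence $Ph=h$ except at the endpoints of teeth, where $|Ph-h|\le1/40$.

For $s\in I$ with predecessor $s'$, we have $V_s\ge P(s,s)P(s,s')(d_s/40)^2$. Therefore
$$\pi_sV_s\ge\frac{19}{20}\cdot\frac{y_s}{220\,d_s}\cdot\frac{d_s^2}{1600}\ge\frac{y_sd_s}{4\cdot10^5}.\tag{13}$$

**The actions.** Give each state $m=A-4$ arms with law $P$ and reward $1/2-(Ph-h)\in[0,1]$. These have residual $1/2$.

Add one navigation action of reward zero for each incident edge. It crosses a backbone edge surely. It crosses $e_s$ with probability $\min\{1,10/d_s\}$, and otherwise stays put. Any remaining actions are self-loops of reward zero. All these actions have residual at most $1/4$.

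**Membership in the class.** We check the three constraints, allowing for the perturbation in Lemma 6.

*Local diameters.* The set $\mathcal K_v$ consists of $v$ and its neighbors. Every edge $e_s$ at $v$ has $s\ge v$. So every edge at $v$ can be crossed in either direction in expected time at most $\max\{1,d_v/10\}\le d_v/2$. Hence $D_v\le d_v$.

*Diameter.* The states of a block other than the last have $\sum d_s<D/2$. A tooth can therefore be traversed in expected time at most $D/4+D/10$. The diameter is at most $0.7D+2\log_2S\le D$.

*Effective supports.* Navigation along $e_s$ has effective support at most $\min\{1,40/d_s\}\le L$. An arm leaves its state with some probability $\beta\le3\lambda/40$, towards at most four neighbors. Its effective support is thus at most $(\sqrt\beta+\sqrt{4\beta})^2=9\beta\le\lambda$. The other actions are deterministic.

**Applying the lemma.** All conductances are at least $1/(SD)$, so the commute-time identity gives $R\le220S^2D$. Also $\mathbb S(h)\le D$, and $V_s\gtrsim1/S$ on $I$ by (13). Lemma 6 therefore applies once $T$ exceeds a polynomial in $S,A,D$. With $m\ge A/3$, (12) and (13) give
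$$\mathbb E\,\mathfrak R(T)\gtrsim\sqrt{AT}\sum_I\sqrt{x_s}\ge\tfrac12\Phi\sqrt{AT}.\qquad∎$$

### D.1 Proof of Lemma 6

In this proof, $\mathcal O(\cdot)$ hides polynomials in the quantities listed in the lemma. Note that $1/\pi_s\le R+1$.

**The alternatives.** For $s\in I$, put $\theta_s=\frac14\sqrt{m/(\pi_sV_sT)}$ and
$$P^+(s,x)=P(s,x)\big[1+\theta_s\big(h(x)-Ph(s)\big)\big].$$
For large $T$ the bracket lies in $[1/2,3/2]$. Replacing $P(s,\cdot)$ by $P^+(s,\cdot)$ raises the residual of an arm by $\rho_s=\theta_sV_s=\mathcal O(T^{-1/2})$. The total variation distance between the two laws is at most $\zeta=\max_I\theta_s\sqrt{V_s}=\mathcal O(T^{-1/2})$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$\mathrm{KL}\big(P(s,\cdot),P^+(s,\cdot)\big)\le\theta_s^2V_s=\frac m{16\pi_sT}.\tag{14}$$
For $b\in\{1,\dots,m\}^I$, let $M_b$ be the MDP in which arm $b_s$ has law $P^+(s,\cdot)$ for each $s\in I$. Set $P^+=P$ outside $I$, and put
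$$G=T\sum_I\pi_s\rho_s=\tfrac14\sqrt{mT}\sum_I\sqrt{\pi_sV_s}.$$

**Visit counts.** Let $N_s$ count the visits to $s$, and let $N_0$ count the plays of actions other than arms. Let $f(x)$ be $-\pi_s$ times the expected hitting time of $s$ from $x$ under $P$. Then $f-Pf=\mathbb I_{\{s\}}-\pi_s$ and $\mathbb S(f)\le R$. Consequently,
$$N_s-\pi_sT=\sum_t\big[f(s_t)-f(s_{t+1})\big]+\sum_t\big[f(s_{t+1})-p_tf\big]+\sum_t\big[p_tf-Pf(s_t)\big].$$
The first sum telescopes and the second is a martingale. A term of the third is at most $R\zeta$ in absolute value when an arm is played, and at most $R$ otherwise. So in $M_b$,
$$\mathbb E|N_s-\pi_sT|\le R\big(1+\sqrt T+\zeta T+\mathbb EN_0\big).\tag{15}$$
Likewise, the stationary law $\pi^+$ of $P^+$ satisfies $\pi_s^+-\pi_s=\pi^+(P^+-P)f\ge-R\zeta$.

**Regret in $M_b$.** Playing arm $b_s$ at each $s\in I$, and any arm elsewhere, shows that
$$Tg^\star\ge T/2+T\sum_I\pi_s^+\rho_s\ge T/2+G-\mathcal O(1).$$
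Summing residuals, the learner's expected total reward is at most
$$T/2+\mathbb S(h)+\sum_I\rho_s\,\mathbb EN(s,b_s)-\tfrac14\mathbb EN_0.$$
Let $\widetilde N(s,a)$ count the plays of arm $a$ during the first $n_s=\lfloor\pi_sT\rfloor$ visits to $s$ within the horizon. Then $N(s,b_s)\le\widetilde N(s,b_s)+|N_s-\pi_sT|+1$. For large $T$ we have $R\sum_I\rho_s\le1/4$, so the term $-\frac14\mathbb EN_0$ absorbs the contribution of $\mathbb EN_0$ from (15). We obtain
$$\mathbb E\,\mathfrak R(T)\ge G-\sum_I\rho_s\,\mathbb E\widetilde N(s,b_s)-\mathcal O(1).\tag{16}$$

**Testing.** Fix $s\in I$ and the other coordinates of $b$. Let $\mathbb E_a$ refer to $b_s=a$, and let $\mathbb E_0$ refer to the MDP with no modified arm at $s$. Stop the history on the $(n_s+1)$-th arrival at $s$, or at the horizon if that comes first. By the chain rule and (14), the divergence between the laws of the stopped history under $\mathbb E_0$ and $\mathbb E_a$ is at most $\mathbb E_0\widetilde N(s,a)\cdot m/(16\pi_sT)$.

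Since $\sum_a\widetilde N(s,a)\le n_s$, the inequalities of Pinsker and Jensen give
$$\frac1m\sum_a\mathbb E_a\widetilde N(s,a)\le n_s\Big(\frac1m+\sqrt{\frac{n_s}{32\pi_sT}}\Big)\le0.68\,\pi_sT.$$
The average of the right side of (16) over $b$ is therefore at least $0.32\,G-\mathcal O(1)$. This is at least $G/4$ for large $T$, so some $M_b$ has the stated regret. Each requirement that $T$ be large was polynomial in the listed quantities. ∎
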